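# Exponential Lower Bounds for Representing Random Forests and Binary Decision Diagrams by Depth-2 Logistic and Piecewise Linear Networks on Non-Boolean Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumano and Akutsu showed that on a finite input set, every random forest with $n$ nodes is equivalent to a depth-3 neural network with $O(n)$ nodes. In this letter, we show that lowering the depth to 2 can have an exponential cost, even if the weights are arbitrary real numbers and only the predicted class must be correct. We consider two-class problems. For logistic and hyperbolic tangent activations, a single decision tree needs at most one hidden node per leaf on any finite set. In contrast, the worst case over finite sets is $2^{\Theta(n)}$ hidden nodes for both random forests and binary decision diagrams (BDDs). The lower bound holds even for accuracy $1/2+\delta$, for any fixed $\delta>0$, under a product distribution on $[-1,1]^d$ that spans sufficiently many orders of magnitude. For piecewise linear activations, we prove lower bounds with very few values per feature: $2^{\Omega(n)}$ for BDDs with three values, and $2^{\Omega(n^{1/3})}$ for random forests with four. These values are suitably chosen integers with polynomially many bits.

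## 1 Introduction

Converting one learning model into another is a basic way to compare the two. A random forest has a natural conversion into a neural network: one hidden layer evaluates the tests, a second identifies the leaves that are reached, and the output layer counts the votes. Kumano and Akutsu (2022) showed that on any finite input set, this gives a depth-3 network with a linear number of nodes for the logistic function, the rectified linear unit (ReLU), and many other activation functions. They also gave conversions of binary decision diagrams (BDDs) into deeper networks.

It is natural to ask whether both hidden layers are needed. On binary features they are not, because one node can recognize a leaf. On other features, a lower bound faces two difficulties. The conversion does not bound its weights, so a matching lower bound must not bound them either. Moreover, equivalence means only that the predicted classes agree, so lower bounds on approximation error do not apply. In this letter, we prove lower bounds under exactly these conditions.

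Sections 2 and 3 contain related work and definitions. Section 4 treats logistic and hyperbolic tangent activations. We show that on any finite set, depth 2 suffices for a single tree with no increase in size. For forests and BDDs with $n$ nodes, $2^n$ hidden nodes suffice, and $2^{\Omega(n)}$ can be necessary on a sufficiently large grid. The same number is necessary to beat random guessing by a constant when the magnitudes of the features are log-uniform over a sufficiently wide range. The grid size and the range come from a compactness argument, and we give no explicit bound on them.

Section 5 treats piecewise linear activations, including ReLU and the Heaviside function. We prove a random restriction lemma for halfspaces over three-valued features. It yields a $2^{\Omega(n)}$ lower bound for BDDs on three-valued features and a $2^{\Omega(n^{1/3})}$ lower bound for forests on four-valued features. One value of each feature is a large integer with polynomially many bits. To our knowledge, these lower bounds, the restriction lemma, and the structure theorem in section 4.2 are new.

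## 2 Related Work

Conversions of trees and forests into networks go back to Sethi (1990) and Biau, Scornet, and Welbl (2019). Kumano and Akutsu (2022) extended them to a broad family of activation functions. Akutsu, Melkman, and Takasu (2023) continued the part of that work concerning the number of trees.

Several obstructions to using one hidden layer are known. Brightwell, Kenyon, and Paugam-Moisy (1996) studied planar regions that one hidden layer of threshold units cannot realize. Liu and Yang (2026) gave an example for ReLU networks based on the parity of three signs. Kumar (2026) showed that the indicator function of a decision tree has infinite Radon total variation, the norm associated with shallow ReLU networks. He also showed that this does not prevent exact classification of a box by thresholding a function of finite norm.

Exponential separations between depths 2 and 3 are known for squared error. Eldan and Shamir (2016) allowed arbitrary weights and general activation functions, using a distribution with unbounded support. Daniely (2017) and Safran, Reichman, and Valiant (2024) used bounded supports but limited the weights. Safran (2026) obtained further separations for ReLU networks, including one on the unit cube. A lower bound for squared error does not imply one for classification, since an output can be far from the target and still have the right sign. Our theorem 3 concerns classification by logistic networks, with bounded support and arbitrary weights. Unlike the targets in several of these studies, however, ours has no polynomial Lipschitz bound.

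On Boolean inputs, exponential lower bounds for depth-2 threshold circuits are known when the weights in one layer are small (Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993; Forster et al., 2001). For arbitrary weights, Kane and Williams (2016) and Mukherjee and Basu (2017) proved polynomial lower bounds for threshold and ReLU networks, respectively. Tomar (2026) gave exponential bounds when the top gate is, for example, an exact linear combination rather than a threshold. Li, Reichman, Williams, and Wu (2026) studied sigmoid circuits and their relation to threshold circuits. We are not aware of a superpolynomial bound for an explicit Boolean function when the top gate is a threshold and all weights are arbitrary. Section 5 gives such a bound once each input has a third value. It does not settle the Boolean problem.

## 3 Definitions

### 3.1 Tree Models

We use the models of Kumano and Akutsu (2022) with two classes, $+1$ and $-1$.

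**Definition 1** *(Decision Tree, Random Forest, BDD). A decision tree is a rooted binary tree in which each internal node compares one feature $x_i$ with a constant and each leaf carries a class. A random forest is an odd number of decision trees, combined by majority vote. A BDD is defined like a decision tree but on a rooted directed acyclic graph. The size of each model is its total number of nodes.*

### 3.2 Neural Networks

With two classes, only the difference between the two output nodes matters.

**Definition 2** *(Depth-2 Network). A depth-2 network with activation function $f$ and $s$ hidden nodes is a function*

$$F(x)=a_0+\sum_{j=1}^s a_jf(u_j(x)),\qquad u_j(x)=w_j\cdot x+b_j, \tag{3.1}$$

*with arbitrary real parameters. It predicts $+1$ if $F(x)>0$ and $-1$ otherwise. It represents a model on $S\subseteq\mathbb R^d$ if their predictions agree on $S$.*

If $S$ is finite, we can lower $a_0$ slightly so that $F<0$ at the points of class $-1$.

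**Definition 3** *(Activation Functions). A logistic network is a depth-2 network with activation function $\sigma(u)=1/(1+e^{-u})$. A function is piecewise linear with $r\ge1$ breakpoints if it is affine on each open interval left after removing $r$ points from $\mathbb R$. It need not be continuous.*

Since $\tanh u=2\sigma(2u)-1$, every statement about logistic networks also holds for the hyperbolic tangent.

### 3.3 Boolean Functions

The cube $\{\pm1\}^d$ carries the uniform measure. A *subcube of codimension $k$* is obtained by fixing $k$ coordinates. A *$k$-CNF set* is the set of solutions of a conjunction of clauses, each with at most $k$ literals. A *signed parity* is a function $\pm\prod_{i\in J}z_i$, where $J$ may be empty. The Fourier coefficients of $g$ are $\widehat g(J)=\mathbb E[g(z)\prod_{i\in J}z_i]$.

**Definition 4** *(Simple Function). A function on $\{\pm1\}^d$ is simple if, for some affine function $h$, number $\theta\ge0$, and signed parity $\chi$, it equals $\operatorname{sgn}h(z)$ when $|h(z)|>\theta$ and equals $\chi(z)$ otherwise.*

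**Definition 5** *(Function Family $\mathcal G(s,d)$). Let $S_M=\{\pm1,\dots,\pm M\}^d$. A function $g:\{\pm1\}^d\to\{\pm1\}$ belongs to $\mathcal G(s,d)$ if, for every $M$, some logistic network with $s$ hidden nodes represents $g(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$ on $S_M$.*

We use two published results.

**Fact 1** (Minsky & Papert, 1969). A polynomial that is positive exactly where the parity of $k$ bits is odd has degree at least $k$. A polynomial that is positive exactly where an OR of $q$ ANDs, on disjoint sets of $4q^2$ bits each, is true has degree at least $q$.

**Fact 2** (Peres's theorem; see O'Donnell, 2014, chapter 5). There is an absolute constant $K_0$ such that the indicator $P$ of any halfspace in a Boolean cube satisfies $\sum_{|J|\ge t}\widehat P(J)^2\le K_0/\sqrt t$ for all $t\ge1$.

## 4 Comparison of Tree Models and Logistic Networks

### 4.1 Upper Bounds of the Number of Nodes

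We first show that a single tree does not need the second hidden layer. The proof uses the standard device of letting one exponential dominate a sum, as in the max-plus threshold functions of Hansen and Podolskii (2015).

**Theorem 1.** *On any finite set $S\subset\mathbb R^d$, a decision tree with $N$ leaves is represented by a logistic network with $N$ hidden nodes. A random forest or BDD with $n$ nodes is represented on $S$ by one with at most $2^n$ hidden nodes.*

**Proof.** We assign an affine function $u_l$ to each leaf $l$ so that, at each $x\in S$, the function of the leaf reached by $x$ exceeds all the others by at least 1. For a single leaf, take $u_l=0$.

Suppose that such functions are given for both subtrees of the root. Since $S$ is finite, some affine function $\varphi$ is positive on the points sent to the left and negative on those sent to the right. Add $K\varphi$ to the functions in the left subtree and $-K\varphi$ to those in the right subtree. For large $K$, the required property holds.

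Subtract a common constant so that all $u_l\le0$ on $S$, and let $c_l$ be the class of $l$. Since $e^v/2\le\sigma(v)\le e^v$ for $v\le0$, the network $\sum_lc_l\sigma(K'u_l)$ is correct whenever $e^{K'}>2N$.

Finally, a forest or BDD is equivalent to a tree that performs all of its at most $n$ tests in turn. □

### 4.2 Structure of Logistic Networks on Large Grids

We now study limits of networks of fixed width. Different nodes can cancel to very high order, so we cannot take limits node by node. We use instead a compactness property of exponential sums, of a kind that is classical in approximation theory (Braess, 1986).

**Lemma 1.** *Let $E_\nu(x)=\sum_{j=1}^Nc_{\nu j}\exp(\xi_{\nu j}\cdot x)$, $\nu=1,2,\dots$, be real exponential sums, none identically zero, with $N$ fixed and the vectors $\xi_{\nu j}$ bounded. Then there are numbers $\gamma_\nu>0$ such that a subsequence of $E_\nu/\gamma_\nu$ converges pointwise on $\mathbb R^d$ to an analytic function that is not identically zero.*

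**Proof.** Let $B$ bound the absolute values of the coordinates of all $\xi_{\nu j}$. For each $i$, the operator $\prod_j(\partial_i-(\xi_{\nu j})_i)$ annihilates $E_\nu$. Thus, if $\alpha_i\ge N$, then $\partial^\alpha E_\nu(0)$ is a linear combination of derivatives of lower order, with coefficients of total absolute value at most $(1+B)^N$.

Let $\gamma_\nu$ be the maximum of $|\partial^\alpha E_\nu(0)|$ over $\alpha\in\{0,\dots,N-1\}^d$. Induction gives

$$|\partial^\alpha E_\nu(0)|\le\gamma_\nu(1+B)^{N|\alpha|}\quad\text{for all }\alpha. \tag{4.1}$$

In particular, $\gamma_\nu>0$. Choose a subsequence on which every Taylor coefficient of $E_\nu/\gamma_\nu$ converges. By equation 4.1 and dominated convergence, the functions converge to an everywhere convergent power series. One of its derivatives at 0 has absolute value 1. □

Let $G$ be a nonzero analytic function on $\mathbb R^d$. Among its nonzero Taylor terms $cx^\alpha$ at 0, take the one for which $(\alpha_d,\dots,\alpha_1)$ is lexicographically least, and put

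$$\chi_G(z)=\operatorname{sgn}(c)\,z^\alpha.$$

This is a signed parity. If $G$ is affine, then $\chi_G$ is constant or equals $\pm z_i$, where $i$ is the first nonzero coordinate of the gradient.

**Lemma 2.** *For any finite family of nonzero analytic functions, there is a positive integer $\kappa$ such that for all sufficiently small $\varepsilon>0$, the points*

$$x(z)=(z_1\varepsilon^{\kappa},z_2\varepsilon^{\kappa^2},\dots,z_d\varepsilon^{\kappa^d}),\qquad z\in\{\pm1\}^d, \tag{4.2}$$

*satisfy $\operatorname{sgn}G(x(z))=\chi_G(z)$ for every $G$ in the family.*

**Proof.** Take $\kappa$ greater than $|\alpha|$ for each of the selected exponents $\alpha$. Let $\alpha'$ be another exponent occurring in the same function, and let $i$ be the last index at which the two differ. Then $\sum_j(\alpha'_j-\alpha_j)\kappa^j\ge\kappa^i-|\alpha|\kappa^{i-1}>0$. Hence the selected term alone gives the lowest power of $\varepsilon$ in $G(x(z))$. □

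**Theorem 2.** *Let $g\in\mathcal G(s,d)$. Then $\{\pm1\}^d$ can be partitioned into at most $2s+1$ 2-CNF sets, on each of which $g$ agrees with a simple function.*

**Proof.** Take a network for each grid $S_{\nu!}$, and rescale the grid into $[-1,1]^d$. We obtain networks $F_\nu$ such that, for each rational $x\in[-1,1]^d$ with no zero coordinate,

$$g(\operatorname{sgn}x)F_\nu(x)>0\quad\text{for all large }\nu. \tag{4.3}$$

We suppress the index $\nu$, take all limits as $\nu\to\infty$, and pass to subsequences freely. Since $\sigma(-u)=1-\sigma(u)$, we may assume that all $b_j\ge0$.

Call a sequence of affine functions $u=w\cdot x+b$ *steep* if $\|w\|\to\infty$. On a subsequence, $u/\|(w,b)\|$ then converges to a nonzero affine function $u^*$. Wherever $u^*(x)\ne0$, the value $u(x)$ tends to $\pm\infty$ with the sign of $u^*(x)$.

*Step 1: Clusters.* By a diagonal argument, we may assume that each sequence $kw_j-k'w_{j'}$, with $k,k'\in\mathbb Z$, is either bounded or tends to infinity in norm. Call node $j$ *flat* if $w_j$ is bounded. Call two nonflat nodes $j,j'$ equivalent if $kw_j-k'w_{j'}$ is bounded for some nonzero integers $k,k'$. The equivalence classes are called *clusters*.

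Within a cluster $C$, each weight vector is a rational multiple of a chosen one, up to a bounded error. Clearing denominators gives vectors $\omega_C$ with $\|\omega_C\|\to\infty$ and

$$w_j=k_j\omega_C+\xi_j\qquad(j\in C), \tag{4.4}$$

where the $k_j$ are fixed nonzero integers and the $\xi_j$ are bounded. For distinct clusters and nonzero integers $k,k'$,

$$\|k\omega_C-k'\omega_{C'}\|\to\infty. \tag{4.5}$$

Let $i(C)$ be the first nonzero coordinate of $\lim\omega_C/\|\omega_C\|$. Call $u$ *$C$-steep* if its gradient is $k\omega_C$ plus a bounded vector, for a fixed $k\ne0$. In that case, the gradient of $u^*$ is a multiple, possibly zero, of $\lim\omega_C/\|\omega_C\|$. Hence $\chi_{u^*}(z)$ depends only on $z_{i(C)}$.

*Step 2: The exponential tails of a cluster.* For each cluster $C$ and each $\eta\in\{\pm1\}^C$, introduce a complex variable $\zeta$ and put

$$q_j=e^{-\eta_ju_j(x)}\zeta^{-\eta_jk_j},\qquad \Phi_{C,\eta}(x,\zeta)=-\sum_{j\in C}\eta_ja_j\frac{q_j}{1+q_j}. \tag{4.6}$$

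At $\zeta=1$, this equals $\sum_{j\in C}a_j\big(\sigma(u_j(x))-(1+\eta_j)/2\big)$. By equation 4.4, clearing denominators gives

$$\Phi_{C,\eta}(x,\zeta)\prod_{j\in C}(1+q_j)=\sum_k\zeta^ke^{k\omega_C\cdot x}E_{C,\eta,k}(x). \tag{4.7}$$

Here $k$ ranges over a fixed finite set, and each $E_{C,\eta,k}$ is a real sum of at most $2^s$ exponentials with bounded exponent vectors. We may assume that each sum vanishes identically for all $\nu$ or for none. Discard those that vanish. For the others, lemma 1 gives

$$e^{k\omega_C\cdot x}E_{C,\eta,k}(x)=e^{\lambda_{C,\eta,k}(x)}\big(G_{C,\eta,k}(x)+o(1)\big), \tag{4.8}$$

where $\lambda_{C,\eta,k}$ is affine with gradient $k\omega_C$, and $G_{C,\eta,k}$ is a fixed nonzero analytic function.

*Step 3: The remaining terms.* Put

$$A(x)=\sum_{j\text{ flat}}a_j\big(\sigma(u_j(x))-\sigma(b_j)\big).$$

Because $b_j\ge0$, the product $\prod_{j\text{ flat}}(1+e^{-u_j})$ converges on a subsequence to a positive analytic function. Multiplying $A$ by this product gives an exponential sum with bounded exponent vectors. By lemma 1, we may assume that either $A\equiv0$ for all $\nu$, or

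$$A(x)=e^{\lambda_0}\big(G_0(x)+o(1)\big). \tag{4.9}$$

Here $\lambda_0$ does not depend on $x$, and $G_0$ is a nonzero analytic function with $G_0(0)=0$.

For each nonflat node, put $\eta_j(z)=\chi_{u_j^*}(z)$. Define

$$h(z)=a_0+\sum_{j\text{ flat}}a_j\sigma(b_j)+\sum_{j\text{ nonflat}}a_j\frac{1+\eta_j(z)}2.$$

For each $\nu$, this is an affine function of $z$. For all $x$ and $z$, we have the identity

$$F(x)=h(z)+A(x)+\sum_C\Phi_{C,\eta(z)}(x,1), \tag{4.10}$$

where $\eta(z)$ is restricted to $C$ in each term. For each $z$, we may assume that $h(z)$ vanishes for all $\nu$ or for none. If $A\not\equiv0$, we may also assume that $\rho(z)=\lim|h(z)|e^{-\lambda_0}$ exists in $[0,\infty]$.

*Step 4: Test points.* Consider the following finitely many sequences of affine functions:

- the functions $u_j$;
- the differences $\lambda-\lambda'$ of any two of the $\lambda$'s in equations 4.8 and 4.9;
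- the functions $\lambda-\ln|h(z)|$, for any such $\lambda$ and any $z$ with $h(z)\ne0$.

Apply lemma 2 to all the $G$'s together with the limits $u^*$ of all steep sequences $u$ in this list. Fix a sufficiently small rational $\varepsilon\in(0,1)$. If $A\not\equiv0$, we also require that

$$|G_0(x(z))|<\rho(z)\quad\text{whenever }\rho(z)>0, \tag{4.11}$$

which is possible because $G_0(0)=0$.

Equation 4.3 applies at every $x(z)$, and no $G$ vanishes there. Each steep sequence in the list tends to $\pm\infty$ at $x(z)$, with a sign that depends on at most one coordinate of $z$. For a $C$-steep sequence, that coordinate is $z_{i(C)}$.

*Step 5: One term from each cluster.* Fix $C$ and a value $\beta$ of $z_{i(C)}$. This fixes the restriction $\eta$ of $\eta(z)$ to $C$. If all terms in equation 4.7 were discarded, then $\Phi_{C,\eta}(x,1)\equiv0$, and we call the pair $(C,\beta)$ *silent*.

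Otherwise, the differences $\lambda_{C,\eta,k}-\lambda_{C,\eta,k'}$ with $k\ne k'$ are $C$-steep. Hence there is one index $k$, the same for all $z$ with $z_{i(C)}=\beta$, whose $\lambda$ exceeds the others at $x(z)$ by amounts tending to infinity. Write $\lambda_{C,\beta}$ and $G_{C,\beta}$ for the corresponding functions. At $x(z)$, we have $\eta_ju_j\to+\infty$, so $q_j\to0$ uniformly on $|\zeta|=1$. Therefore, uniformly on that circle,

$$\Phi_{C,\eta}(x(z),\zeta)=e^{\lambda_{C,\beta}(x(z))}\big(\zeta^kG_{C,\beta}(x(z))+o(1)\big). \tag{4.12}$$

We claim that $k\ne0$. For large $\nu$, we can expand $q_j/(1+q_j)=q_j-q_j^2+\cdots$. Since $k_j\ne0$, this series has mean zero on the circle. Thus the left side of equation 4.12 has mean zero. If $k=0$, taking means would give $G_{C,\beta}(x(z))=0$, a contradiction.

*Step 6: The partition.* The *active* functions at $z$ are the $\lambda_{C,\beta}$ for nonsilent pairs with $z_{i(C)}=\beta$, together with $\lambda_0$ if $A\not\equiv0$. By step 5 and equation 4.5, the difference of two active functions is steep. Say that $\lambda$ *beats* $\lambda'$ at $z$ if $(\lambda-\lambda')(x(z))\to+\infty$. If any function is active at $z$, exactly one of them beats all the others.

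For a nonsilent pair, let $Z_{C,\beta}$ be the set where $\lambda_{C,\beta}$ is active and beats all other active functions. It is defined by these conditions:

- $z_{i(C)}=\beta$;
- $\lambda_{C,\beta}$ beats $\lambda_0$, if $A\not\equiv0$;
- for each nonsilent $(C',\beta')$ with $C'\ne C$, either $z_{i(C')}\ne\beta'$ or $\lambda_{C,\beta}$ beats $\lambda_{C',\beta'}$.

Each comparison depends on at most one coordinate, so this is a 2-CNF set.

Let $Z_0$ be the rest of the cube. It is defined by requiring, for each nonsilent $(C,\beta)$, that $z_{i(C)}\ne\beta$ or that $\lambda_0$ exists and beats $\lambda_{C,\beta}$. It is also a 2-CNF set. There are at most $2s+1$ parts.

*Step 7: The function on one part.* If $A\equiv0$, then $F(x(z))=h(z)$ on $Z_0$. Thus $g=\operatorname{sgn}h$ there for large $\nu$, as required.

In every other case, let $\lambda$ be the winning function of the part and $G$ the associated analytic function. On that part, equations 4.9, 4.10, and 4.12 give

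$$F(x(z))=h(z)+e^{\lambda(x(z))}\big(G(x(z))+o(1)\big). \tag{4.13}$$

For $Z_0$, call a point $z'$ *dominant* if $\rho(z')>0$. For $Z_{C,\beta}$, call it dominant if $h(z')\ne0$ and $\lambda-\ln|h(z')|\to-\infty$ at the points $x(z)$ with $z_{i(C)}=\beta$. This sequence is $C$-steep, so it tends to $-\infty$ at all of these points or to $+\infty$ at all of them.

In both cases, $|h(z'')|/|h(z')|\to0$ whenever $z'$ is dominant and $z''$ is not. By equations 4.3, 4.11, and 4.13, for large $\nu$ we have $g(z)=\operatorname{sgn}h(z)$ at the dominant points of the part and $g(z)=\chi_G(z)$ at its other points.

Fix one sufficiently large $\nu$. Let $\theta$ be the maximum of $|h|$ over nondominant points, or 0 if there are none. The dominant points are then exactly those with $|h|>\theta$. Hence $g$ agrees on the part with a simple function. □

### 4.3 Lower Bound of the Number of Nodes

We first cut the 2-CNF sets into subcubes, using the disjoint-clause argument of Furst, Saxe, and Sipser (1984).

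**Lemma 3.** *Let $Z$ be a 2-CNF set and $0<\gamma<1$. There are disjoint subcubes of $Z$, each of codimension at most $10\ln(1/\gamma)$, that cover $Z$ except for a set of measure at most $\gamma$.*

**Proof.** If $Z$ has measure at most $\gamma$, take no subcubes. Otherwise, take a maximal family of nontrivial clauses on disjoint variables. Its size $t$ satisfies $(3/4)^t>\gamma$, so $t\le4\ln(1/\gamma)$. Split the cube according to the at most $2t$ variables in these clauses.

Every clause contains one of these variables. Thus in each cell, $Z$ is empty or a subcube. Keep this subcube if its relative measure in the cell exceeds $\gamma$. It then fixes at most $\log_2(1/\gamma)\le2\ln(1/\gamma)$ further variables. At most a $\gamma$ fraction of each cell is lost. □

Let $T$ be odd and $d=DT$. Divide the coordinates of $z$ into $T$ blocks of size $D$, and let $y_t$ be the product of the coordinates in block $t$. Define

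$$g_{\rm RF}(z)=\operatorname{sgn}(y_1+\cdots+y_T),\qquad g_{\rm BDD}(z)=\prod_{t=1}^{(T-1)/2}\max(y_{2t-1},y_{2t}). \tag{4.14}$$

The function $g_{\rm RF}(\operatorname{sgn}x)$ is computed by a forest of $T$ trees of depth $D$. The function $g_{\rm BDD}(\operatorname{sgn}x)$ is computed by a BDD of width at most 8. This diagram stores the product so far, the preceding value of $y$, and the partial product in the current block. For fixed $D$, both models have $\Theta(T)$ nodes.

**Lemma 4.** *For every $\delta>0$, there are $D$ and $c>0$ with the following property. If $T$ is odd and sufficiently large, $s\le2^{cT}$, and $g'\in\mathcal G(s,DT)$, then $\mathbb E[gg']\le\delta$ for both $g=g_{\rm RF}$ and $g=g_{\rm BDD}$.*

**Proof.** Let $0<\gamma<1/4$ and $D\ge2$ be constants to be chosen, and put $c=\gamma/10$. Apply lemma 3 with parameter $\gamma/(2s+1)$ to every part given by theorem 2. For large $T$, we obtain disjoint subcubes of codimension at most $\gamma T$ and total measure at least $1-\gamma$. On each of them, $g'$ agrees with a simple function.

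Subdivide these subcubes by fixing all coordinates of every block in which some coordinate is fixed. Call the resulting subcubes *good*. Each fixes at most $\gamma T$ blocks and leaves the others entirely free. Add the uncovered points as singletons to obtain a partition of the cube.

For a cell $Q$, let $V_Q$ be the sum of $y_t$ over its fixed blocks. We use a calculation from O'Donnell and Servedio (2007). For $t\ne t'$, the mean of $y_ty_{t'}$ is zero on the whole cube, and also on every cell that leaves one of the two blocks free. Therefore the cross terms in $\mathbb E[V_Q^2]$ vanish, where $Q$ is the cell of a uniform point. This gives

$$\mathbb E[V_Q^2]=\mathbb E[\text{number of blocks fixed by }Q]\le2\gamma T. \tag{4.15}$$

Now fix a good cell $Q$, and take Fourier coefficients in its free coordinates. Let $\mu_Q$ be the largest absolute value of a coefficient of $g$. On $Q$,

$$g'=1_{h>\theta}-1_{h<-\theta}+\chi1_{h\le\theta}-\chi1_{h<-\theta}.$$

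Each of the four terms has the form $\psi P$, where $\psi$ is a signed parity and $P$ is the indicator of a halfspace.

The nonzero coefficients of $g$ lie on unions of blocks. Hence any two sets carrying nonzero coefficients of $g\psi$ differ in at least $D$ elements, and at most one such set has size less than $D/2$. Parseval's identity, the Cauchy–Schwarz inequality, and fact 2 give

$$\big|\mathbb E[gg'\mid Q]\big|\le4\mu_Q+4\sqrt{K_0}\,(2/D)^{1/4}. \tag{4.16}$$

It remains to bound $\mu_Q$. A sum of $N$ independent uniform signs takes any given value with probability at most $1/\sqrt{N+1}$. Let $Y$ be the sum of $y_t$ over the free blocks, of which there are at least $T/2$.

For $g_{\rm RF}=\operatorname{sgn}(V_Q+Y)$, the constant coefficient has absolute value at most

$$\Pr(|Y|\le|V_Q|)\le(|V_Q|+1)\sqrt{2/T}.$$

A coefficient involving block $t$ is bounded in absolute value by the probability that changing $y_t$ changes the vote, which is at most $\sqrt{2/T}$. Thus $\mu_Q\le(|V_Q|+1)\sqrt{2/T}$.

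For $g_{\rm BDD}$, at least $(T-1)/2-\gamma T$ factors have both blocks free. All four coefficients of $\max(y,y')$ have absolute value $1/2$, so $\mu_Q\le2^{-(T-1)/2+\gamma T}$.

Averaging equation 4.16 and using equation 4.15, we obtain in both cases

$$\mathbb E[gg']\le\gamma+8\sqrt\gamma+4\sqrt{K_0}\,(2/D)^{1/4}+O(T^{-1/2}).$$

This is at most $\delta$ for small $\gamma$, large $D$, and large $T$. □

Let $\mathcal D_L$ be the distribution on $[-1,1]^d$ given by $x_i=z_ie^{-\ell_i}$, where all $z_i\in\{\pm1\}$ and $\ell_i\in[0,L]$ are independent and uniform.

**Theorem 3.** *For every $0<\delta<1/2$, there are $D$ and $c>0$ such that for every sufficiently large odd $T$, there are $M$ and $L$ with the following property. Consider either the forest or the BDD for equation 4.14, each of which has $\Theta(T)$ nodes. Every logistic network with at most $2^{cT}$ hidden nodes*

1. *fails to represent the model on $S_M$, and*
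2. *agrees with the model with probability at most $1/2+\delta$ under $\mathcal D_L$.*

**Proof.** Take $D$ and $c$ from lemma 4, and put $s=\lfloor2^{cT}\rfloor$ and $d=DT$. There are finitely many functions on $\{\pm1\}^d$, and the grids are nested. Hence there is an $M\ge2$ such that every function of the signs that is representable with $s$ hidden nodes on $S_M$ belongs to $\mathcal G(s,d)$. By lemma 4, neither function in equation 4.14 belongs to this family. This proves the first statement.

For the second, fix a network $F$ and put $\tau_i=e^{-\ell_i}$. Let $g_\tau(z)$ be the prediction of $F$ at $(z_i\tau_i)_i$. Call $\tau$ *stable* if the prediction at $(m_iz_i\tau_i)_i$ equals $g_\tau(z)$ for all $z$ and all $m\in\{1,\dots,M\}^d$. If $\tau$ is stable, then rescaling the inputs of $F$ represents $g_\tau(\operatorname{sgn}x)$ on $S_M$, so $g_\tau\in\mathcal G(s,d)$.

On any line parallel to an axis, $F\prod_j(1+e^{-u_j})$ is a real exponential sum with at most $2^s$ terms. By Rolle's theorem and induction on the number of terms, it vanishes identically or has fewer than $2^s$ zeros.

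Suppose that all coordinates except the $i$th are fixed. Replacing $z_i\tau_i$ by $m_iz_i\tau_i$ can change the prediction only if one of these finitely many zeros lies in the closed interval between them. This has probability at most $2^s(\ln M)/L$. Changing the coordinates one at a time and taking a union bound gives

$$\Pr(\tau\text{ is not stable})\le(2M)^d\,d\,2^s\,\frac{\ln M}{L}. \tag{4.17}$$

Choose $L$, independently of $F$, so that this is at most $\delta/2$. Conditional on any stable $\tau$, the probability of agreement is at most $(1+\delta)/2$ by lemma 4. The second statement follows. □

Theorems 1 and 3 show that the worst-case number of hidden logistic nodes over finite sets is $2^{\Theta(n)}$, for both forests and BDDs. Thus depth 3 in the conversion of Kumano and Akutsu (2022) is necessary for logistic networks of subexponential size, even when all trees have bounded depth.

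## 5 Comparison of Tree Models and Piecewise Linear Networks

The sets in section 4 have many values per feature. For piecewise linear activations, we now show that three or four values are enough for a lower bound.

Two values are not enough for forests. In that case, each leaf is a conjunction of literals and is recognized by one Heaviside node. On a finite set, each Heaviside node can be replaced by at most two ReLU nodes (Kumano & Akutsu, 2022). Thus $O(n)$ hidden nodes suffice for either activation. Similarly, $O(d)$ hidden nodes suffice for the parity of $d$ two-valued features.

### 5.1 Random Restrictions on Three Values

We give feature $i$ the values $0,1,t_i$. The $t_i$ are chosen so that, whatever the weights are, the numbers $|w_i|$ and $|w_i|t_i$ occupy many different orders of magnitude.

**Lemma 5.** *There are integers $e_1,\dots,e_d\in[1,9d^6]$ such that for every $I\subseteq\{1,\dots,d\}$ and all integers $(h_i)_{i\in I}$, the set $\{h_i,\ h_i+e_i:i\in I\}$ has at least $|I|/2$ elements.*

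**Proof.** Choose the $e_i$ independently and uniformly. A violation with $|I|=j\ge1$ gives a directed multigraph on fewer than $j/2$ vertices, in which edge $i$ goes from $h_i$ to $h_i+e_i$. After renaming the vertices by elements of $\{1,\dots,j\}$, there are at most $d^jj^{2j}\le d^{3j}$ choices of $I$ and the graph.

Fix one choice and a spanning forest of the graph. More than $j/2$ edges lie outside this forest. For each of them, $e_i$ must equal a prescribed signed sum of the values on the forest edges. This has probability at most $(9d^6)^{-j/2}$. The probability of any violation is therefore at most $\sum_{j\ge1}3^{-j}<1$. □

Fix such integers, and put $R=8d$ and $t_i=R^{e_i}$. Each $t_i$ has $O(d^6\log d)$ bits.

**Lemma 6.** *Let $I\subseteq\{1,\dots,d\}$ have $j$ elements, and suppose that $|w_i|\ge\mu>0$ for $i\in I$. If the $x_i$ are independent and uniform in $\{0,1,t_i\}$, then for every real $b$,*

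$$\Pr\Big(\Big|b+\sum_{i\in I}w_ix_i\Big|\le d\mu\Big)\le2\,(24/25)^j. \tag{5.1}$$

**Proof.** Define the level of a number $v\ge\mu$ to be $\lfloor\log_R(v/\mu)\rfloor$. The levels of $|w_i|$ and $|w_i|t_i$ differ by exactly $e_i$, so at least $j/2$ levels occur by lemma 5. At least $(j-2)/4$ of these are positive and have the same parity.

Select one number from each of those levels, and then keep only one selected number for each index that occurs. This leaves $N\ge(j-2)/8$ numbers $|w_i|v_i$, with distinct indices and $v_i\in\{1,t_i\}$. Each is at least $R\mu$, and any two differ by a factor greater than $R$. Considering the largest term in which two subsets differ, we see that distinct subset sums of the $w_iv_i$ differ by at least

$$R\mu\Big(1-\frac1{R-1}\Big)>2d\mu.$$

Generate each selected $x_i$ in two stages. With probability $2/3$, decide to choose it from $\{0,v_i\}$ by a fair coin. Otherwise, give it its third value. Conditional on everything except the coins, at most one outcome of the coins satisfies the event in equation 5.1. Its probability is thus at most

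$$\Big(\frac13+\frac23\cdot\frac12\Big)^N\le(2/3)^{(j-2)/8}\le2\,(24/25)^j.\qquad\square$$

A *random restriction* treats the coordinates independently. It leaves $x_i$ free with probability $p=1/100$ and otherwise fixes it to a uniform element of $\{0,1,t_i\}$. The free coordinates range over a set $B$, which is either $\{0,1\}$ or $\{-1,0\}$.

The next lemma plays the role of the switching lemma of Håstad (1986). Random restrictions were combined with anticoncentration for Boolean threshold gates by Kane and Williams (2016), among others. Here the third value makes the failure probability exponentially small.

**Lemma 7.** *Let $F$ be a depth-2 network with $s$ hidden nodes and a piecewise linear activation function with $r$ breakpoints. For every integer $k\ge1$, with probability at least $1-rs2^{1-k}$, the restriction of $F$ agrees with a polynomial of degree at most $k+1$ in the free coordinates.*

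**Proof.** We first show that for any affine function $u=w\cdot x+b$, with probability at least $1-2^{1-k}$, the restricted function $\operatorname{sgn}u\in\{-1,0,1\}$ depends on at most $k$ coordinates.

Ignore the coordinates of weight zero, and order the others so that $|w_1|\ge|w_2|\ge\cdots$. If fewer than $k$ of them are free, there is nothing to prove. The probability that the $k$th free coordinate has position $j$ is at most $\binom{j-1}{k-1}p^k$. Condition on a set of free coordinates with this property and on the values of all fixed coordinates after position $j$.

For each of the $2^k$ assignments to the first $k$ free coordinates, let $u'$ be the value of $u$ when the later free coordinates are 0. The $j-k$ fixed coordinates before position $j$ are still independent and uniform, and their weights have absolute value at least $|w_j|$. By lemma 6,

$$\Pr(|u'|\le d|w_j|)\le2\,(24/25)^{j-k}.$$

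The later free coordinates change $u$ by at most $d|w_j|$. If none of these $2^k$ events occurs, the first $k$ free coordinates therefore determine the sign. The failure probability is at most

$$\sum_{j\ge k}\binom{j-1}{k-1}p^k\,2^{k+1}(24/25)^{j-k}=2(50p)^k=2^{1-k}. \tag{5.2}$$

Now write the activation function as

$$f(u)=f_0(u)+\sum_\alpha\big(f_\alpha(u)1_{u>\alpha}+c_\alpha1_{u=\alpha}\big),$$

where $\alpha$ ranges over the breakpoints, the $c_\alpha$ are constants, and $f_0$ and the $f_\alpha$ are affine. Apply equation 5.2 to the $rs$ functions $u_j-\alpha$. If none of them fails, every indicator depends on at most $k$ two-valued coordinates and so has degree at most $k$. Thus $F$ has degree at most $k+1$. □

### 5.2 Lower Bounds of the Number of Nodes

**Theorem 4.** *For all sufficiently large $d$, there is a BDD of width 2 with $2d+1$ nodes with the following property. Every depth-2 network that represents it on $\prod_{i=1}^d\{0,1,t_i\}$, using a piecewise linear activation function with $r$ breakpoints, has more than $2^{\lfloor d/200\rfloor-4}/r$ hidden nodes.*

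**Proof.** Take the usual diagram for the parity of the tests $x_i\ge1$. Apply a random restriction with $B=\{0,1\}$, and put $k=\lfloor d/200\rfloor-2$. By the Chernoff bound, at least $k+2$ coordinates are free with probability at least $1-e^{-d/800}>1/2$. The restricted diagram computes their parity or its negation.

If $s\le2^{k-2}/r$, lemma 7 shows that the restricted network has degree at most $k+1$ with probability at least $1/2$. Some restriction has both properties, which contradicts fact 1. □

For Heaviside and ReLU activations, this is optimal up to the constant in the exponent. A BDD with $n$ nodes reads at most $n$ features, which take at most $3^n$ joint values. A generic linear function orders these points, and $O(3^n)$ hidden nodes then interpolate any labeling.

For forests, we add a fourth value so that the restriction does not falsify the conjunctions computed by the trees.

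**Theorem 5.** *For every integer $q\ge3$, there is a random forest with $n=\Theta(q^3)$ nodes on $d=800q^3$ features with the following property. Every depth-2 network that represents it on $\prod_{i=1}^d\{-1,0,1,t_i\}$, using a piecewise linear activation function with $r$ breakpoints, has more than $2^{q-4}/r$ hidden nodes.*

**Proof.** Divide the features into $q$ groups of size $800q^2$. For each group, use a tree with $1600q^2+1$ nodes that outputs $+1$ exactly when all features in the group satisfy $x_i\ge0$. Add $q-1$ single-leaf trees of class $+1$. The majority vote is $+1$ exactly when some group passes all of its tests.

Apply a random restriction with $B=\{-1,0\}$. Every fixed coordinate passes its test. Each group has $8q^2$ free coordinates on average. By the Chernoff bound, all groups have at least $4q^2$ free coordinates with probability at least $1-qe^{-q^2}>1/2$. After the surplus free coordinates are set to 0, the forest computes an OR of $q$ ANDs on $4q^2$ bits each.

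If $s\le2^{q-4}/r$, lemma 7 with $k=q-2$ shows that the restricted network has degree at most $q-1$ with probability at least $1/2$. Again some restriction has both properties, which contradicts fact 1. □

## 6 Conclusion

In this letter, we have shown that the linear-size conversion of random forests into depth-3 networks cannot be carried out at depth 2 for logistic, hyperbolic tangent, or piecewise linear activations, whatever weights are allowed. For the first two, the worst-case cost over finite sets is $2^{\Theta(n)}$, although a single tree costs only $O(n)$. For piecewise linear activations, suitably chosen four-valued features force $2^{\Omega(n^{1/3})}$ hidden nodes for forests, and three-valued features force $2^{\Omega(n)}$ for BDDs.

All of our lower bounds use inputs of widely different magnitudes. We leave open whether bounds like those in section 5 hold when all feature values are small integers, and whether three values suffice for a superpolynomial lower bound for forests. It would also be useful to bound $M$ and $L$ in theorem 3 explicitly, and to prove a lower bound for logistic networks with a constant number of values per feature.
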